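\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\pw}{p_\wedge}

\title{A Short Primal Proof of the Sample Complexity Bound\\
for Distributionally Robust $Q$-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
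\maketitle

\begin{abstract}
We study multilevel Monte Carlo $Q$-learning for robust Markov decision
processes with Kullback--Leibler uncertainty sets. Wang, Si, Blanchet and Zhou
(2023) bounded its expected sample complexity by
$\tilde O(|S||A|(1-\gamma)^{-5}\epsilon^{-2}\pw^{-6}\delta^{-4})$. Here $\gamma$
is the discount factor, $\epsilon$ the sup-norm accuracy, $\pw$ the smallest
positive probability in the model, and $\delta$ the radius. We give a short,
self-contained proof. It bounds the multilevel correction by exhibiting two
feasible distributions, and it differentiates neither the robust value nor its
dual multiplier. Under the same assumptions, it allows $\pw^{-6}\delta^{-4}$ to
be replaced by $1+\delta\pw^{-2}\le 2\pw^{-1}$. As in the original proof, all
state-action pairs share the random levels of an iteration. We show that with
independent levels the bound fails in general, but holds for sufficiently small
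$\epsilon$.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) policies are often trained in a simulator and then
used in an environment that differs from it. Distributionally robust (DR) RL
prepares for this by optimizing against every model close to the simulator. The
resulting Bellman operator is nonlinear in the simulator's distributions, so a
single sample no longer estimates it without bias.

\citet{liu22} removed the bias with a randomized multilevel Monte Carlo (MLMC)
estimator. \citet{wang23} showed that this estimator can have finite variance
and finite expected cost at once, and deduced the first sample complexity bound
for model-free DR-RL. Their main task is to prove that the correction at level
$n$ has size $2^{-n}$. They work with the dual problem and differentiate its
value twice, using the envelope and implicit function theorems. This puts a
variance in a denominator, which they bound below by reducing a constrained
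program to two-point distributions. Two more lemmas control the terms that
contain the multiplier. Finally, they invoke the stochastic approximation theory
of \citet{chen20}. This leads us to ask:

\begin{center}
\textit{Can the bound be proved directly from the primal problem, by elementary
inequalities?}
\end{center}

\subsection{Our Contributions}

We give such a proof of Theorems 4.4 and 4.5 of \citet{wang23}, for both of their
stepsize rules and their full range of radii and level distributions. It has two
ingredients.

The first is Lemma~\ref{lem:mid}. The MLMC correction compares the robust value
at two empirical distributions with the value at their midpoint. Convexity gives
one side of the comparison. For the other, we split the worst-case distribution
at the midpoint into two distributions, in a way that leaves the divergence
unchanged to first order. Each exceeds its divergence budget by only a
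second-order fraction, and we remove the excess by mixing it with its own center.
This half-page argument replaces the whole dual analysis.

The second is that a sup-norm contraction also contracts in $\ell_m$ for $m$ of
order $\log(|S||A|)/(1-\gamma)$. The squared $\ell_m$ error then obeys a scalar
recursion, so we need no stochastic approximation theorem.

Beyond basic analysis and probability, the proof uses joint convexity of the
Kullback--Leibler (KL) divergence, Pinsker's inequality and the Chernoff bound.
It also gives the sharper complexity
$\tilde O(|S||A|(1-\gamma)^{-5}\epsilon^{-2}(1+\delta\pw^{-2}))$. This stays
bounded as $\delta\downarrow0$, as \citet{wang23} conjectured for their
algorithm. Section~\ref{sec:indep} treats a discrepancy between their pseudocode
and their proof, and is not needed for the main theorems.

\subsection{Related Work}

The robust Bellman equation goes back to \citet{iyengar05} and \citet{nilim05}.
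The estimator, and the principle that a second-order cancellation between odd and
even samples gives finite variance at finite cost, come from \citet{blanchet15}
and \citet{blanchet19}. \citet{levy20} use MLMC in DR optimization. From
\citet{wang23} we keep the overall plan, including the separate treatment of
empirical distributions that are near to and far from the truth.

We know of no other proof of their theorems; later bounds concern other
algorithms. \citet{wang24a} obtain bounds free of $\delta$, with a factor
$\pw^{-3}$, for biased mini-batch and variance-reduced methods. The latter has
the better horizon dependence $(1-\gamma)^{-4}$. \citet{wang24b} truncate the
level, which biases the estimator, and obtain a factor $\pw^{-2}$ without a
small-radius assumption. \citet{wang26} prove model-based upper bounds and lower
bounds for KL sets, and \citet{jiao26} study $Q$-learning with total variation
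sets.

Bounding an optimal value along a perturbed feasible point is a standard method
\citep{bonnans00}, as is restoring feasibility by mixing with a strictly feasible
point \citep{robinson75}. What we add is the explicit perturbation for KL balls
and the resulting uniform bound.

The form of our error recursion is that of \citet{chen20}. They use a squared
$\ell_m$ norm for $\ell_m$ contractions and a generalized Moreau envelope for the
sup norm; see also \citet{chen26}. Using $\ell_m$ norms as Lyapunov functions
goes back to \citet{borkar97}, and \citet{lee24} passes from the sup norm to such
a norm in an ODE analysis of $Q$-learning. We apply the same device to the
stochastic iteration.

\section{Distributionally Robust Policy Learning}

\subsection{The Nominal Model}

The state set $S$, action set $A$ and reward set $R\subset[0,\infty)$ are finite.
Put $\rmax=\max R$ and $d=|S||A|$, and let $\gamma\in(0,1)$. For each pair
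$(s,a)$, a simulator returns independent rewards with law $\nu_{s,a}$ and next
states with law $p_{s,a}$. For $Q\in\R^{S\times A}$, write
$v(Q)(s)=\max_aQ(s,a)$.

\subsection{The Robust Expectation and its Bellman Equation}

Fix $\delta>0$. For a distribution $\mu$ on a finite set $Y$ and $u:Y\to\R$,
write $\mu[u]=\sum_y\mu(y)u(y)$ and
\begin{equation}\label{eq:F}
F(\mu,u)=\min\{q[u]:\KL(q\|\mu)\le\delta\}.
\end{equation}
By strong duality \citep[Theorem 1]{hu13},
$F(\mu,u)=\sup_{\alpha\ge0}\{-\alpha\log\mu[e^{-u/\alpha}]-\alpha\delta\}$.
\citet{wang23} write their estimator in this dual form. We use only
\eqref{eq:F}.

\begin{definition}
The DR Bellman operator is
\[
\cT(Q)(s,a)=F(\nu_{s,a},\id)+\gamma F(p_{s,a},v(Q)),
\]
where $\id$ is the identity on $R$. The optimal DR $Q$-function $Q^*$ is its
fixed point.
\end{definition}

\section{$Q$-Learning with a Multilevel Estimator}

The following standard fact shows that $Q^*$ exists and is unique.

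\begin{proposition}\label{prop:contr}
For all $Q$ and $Q'$, $\|\cT(Q)-\cT(Q')\|_\infty\le\gamma\|Q-Q'\|_\infty$.
\end{proposition}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $\mu$. Let $\mu_n^O$ and $\mu_n^E$ be the
empirical laws of the odd-indexed and even-indexed samples among the first
$2^{n+1}$. The correction at level $n\ge0$ is
\[
\Delta_n=F\Big(\frac{\mu_n^O+\mu_n^E}{2},u\Big)
-\frac12F(\mu_n^O,u)-\frac12F(\mu_n^E,u).
\]

\begin{definition}\label{def:est}
Fix $g\in(0,1)$ and put $p_n=g(1-g)^n$. Draw two levels $N_1,N_2$ with
$\PP(N_j=n)=p_n$, independently of each other and of the samples. With
$\widehat F_N(\mu,u)=u(X_1)+\Delta_N/p_N$, the MLMC estimator is
\[
\widehat\cT(Q)(s,a)=\widehat F_{N_1}(\nu_{s,a},\id)
+\gamma\widehat F_{N_2}(p_{s,a},v(Q)),
\]
where each distribution has its own samples.
\end{definition}

Given i.i.d.\ copies $\widehat\cT_1,\widehat\cT_2,\dots$ of $\widehat\cT$ and
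stepsizes $\alpha_k$, the algorithm is
\begin{equation}\label{eq:alg}
Q_0=0,\qquad Q_{k+1}=(1-\alpha_k)Q_k+\alpha_k\widehat\cT_{k+1}(Q_k).
\end{equation}

\begin{remark}
In Definition~\ref{def:est}, all pairs $(s,a)$ share $N_1$ and $N_2$. This is the
estimator that \citet{wang23} analyze. Their proofs of Propositions 4.2 and 4.3
rest on the identity in \eqref{eq:level} below, which requires a common level.
Their pseudocode instead redraws the levels for each pair.
Section~\ref{sec:indep} shows that their theorems are false under that reading,
and proves what remains true.
\end{remark}

\section{Algorithm Complexity}

The results of this section are proved in
Appendices~\ref{app:thm}--\ref{app:lem}. We make explicit three conventions left
implicit by \citet{wang23}. We take $d\ge2$, since the stepsizes involve
$1/\log d$. We take $\alpha_k\in(0,1]$, so that \eqref{eq:alg} is an average. We
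take $0<\epsilon\le\rmax/(1-\gamma)$, since otherwise $Q_0$ is already accurate
enough.

\begin{definition}
The minimal support probability $\pw$ is the smallest positive value among all
$\nu_{s,a}(r)$ and $p_{s,a}(s')$.
\end{definition}

\begin{assumption}\label{as:1}
$1-e^{-\delta}\le\pw/2$ and $g\in(0,3/4)$.
\end{assumption}

This is Assumption 1 of \citet{wang23}. Since $2^{-x}\le1-x/2$ on $[0,1]$, it
implies
\begin{equation}\label{eq:delta}
\delta\le\pw\log2.
\end{equation}
Define the noise $W(Q)=\widehat\cT(Q)-\cT(Q)$ and the constants
\[
L=3+\log\big(d\max\{|S|,|R|\}\big),\qquad
C_g=\sum_{n\ge0}\frac1{4^np_n}=\frac{4(1-g)}{g(3-4g)},\qquad
\Lambda_0=1+\frac{C_gL^2\delta}{\pw^2}.
\]

\begin{proposition}\label{prop:norm}
$\|Q^*\|_\infty\le\rmax/(1-\gamma)$.
\end{proposition}

\begin{proposition}\label{prop:unb}
Under Assumption~\ref{as:1}, $\E W(Q)=0$ for every $Q$.
\end{proposition}

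\begin{proposition}\label{prop:var}
There is a universal $c_0\ge1$ such that, under Assumption~\ref{as:1}, every $Q$
satisfies
\[
\E\|W(Q)\|_\infty^2\le c_0\Lambda_0\,\sigma(Q)^2,
\qquad\text{where }\sigma(Q)^2=\rmax^2+\gamma^2\|Q\|_\infty^2.
\]
\end{proposition}

The stepsizes may be tuned to any upper bound $\Lambda$ on $\Lambda_0$.

\begin{theorem}\label{thm:err}
There are universal constants $c,c'>0$ with the following property. Let
Assumption~\ref{as:1} hold and let $\Lambda\ge\Lambda_0$.

Constant stepsize: if
$\alpha_k\equiv\alpha\le\dfrac{(1-\gamma)^2}{c'\gamma^2\Lambda\log d}$, then for
all $k\ge0$,
\[
\E\|Q_k-Q^*\|_\infty^2\le
\frac{3\rmax^2}{2(1-\gamma)^2}\Big(1-\frac{(1-\gamma)\alpha}2\Big)^k
+\frac{c\,\alpha\,\rmax^2\Lambda\log d}{(1-\gamma)^4}.
\]

Rescaled linear stepsize: if $\alpha_k=\dfrac4{(1-\gamma)(k+K)}$ with
$K=\dfrac{c'\Lambda\log d}{(1-\gamma)^3}$, then for all $k\ge0$,
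\[
\E\|Q_k-Q^*\|_\infty^2\le\frac{c\,\rmax^2\Lambda\log d}{(1-\gamma)^5(k+K)}.
\]
\end{theorem}

For $g>1/2$, an iteration uses $n(g)=\E[2^{N_1+1}+2^{N_2+1}]=4g/(2g-1)$ samples
per pair on average. Let $k^*(\epsilon)$ be the first $k\ge1$ with
$\E\|Q_k-Q^*\|_\infty^2\le\epsilon^2$. The expected sample complexity is
$n^*(\epsilon)=|S||A|\,n(g)\,k^*(\epsilon)$.

\begin{theorem}\label{thm:sc}
In the setting of Theorem~\ref{thm:err}, let $g\in(1/2,3/4)$. With the rescaled
linear stepsize, or with the constant stepsize
$\alpha=(1-\gamma)^4\epsilon^2/(c'\rmax^2\Lambda\log d)$,
\[
n^*(\epsilon)\le
\frac{c\,n(g)\,\rmax^2|S||A|\,\Lambda\log d}{(1-\gamma)^5\epsilon^2}
\,\log\frac{3\rmax^2}{(1-\gamma)^2\epsilon^2}.
\]
\end{theorem}

\begin{remark}
Theorems 4.4 and 4.5 of \citet{wang23} follow by choosing
\[
\Lambda=\frac{\tilde l}{\delta^4\pw^6},
\qquad\text{where }\tilde l=C_gL^2\log^2(11/\pw)
\]
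is their logarithmic factor. This choice is allowed because $\delta,\pw\le1$ and
$C_g,L\ge1$, so $\Lambda\ge2C_gL^2/\pw^2\ge\Lambda_0$. Their bound for the
rescaled linear stepsize has a further factor $\log(k+K)\ge1$, which is not
needed. Choosing $\Lambda=\Lambda_0$ gives the sharper rate in the introduction.
\end{remark}

\section{Independent Levels}\label{sec:indep}

Suppose now that each pair draws its own levels. Every coordinate of $W(Q)$ keeps
its law. For $g>1/2$, however, this law can have a polynomial tail, and the
largest of $d$ independent copies then grows like a power of $d$.
Appendix~\ref{app:indep} proves the following.

\begin{proposition}\label{prop:indep}
Let Assumption~\ref{as:1} hold, and let the levels be independent across pairs.
For $g>1/2$, put $\beta=1+\log2/\log(1-g)\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Let $g>1/2$. For every large $d$ there is an instance with
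$\gamma=\pw=1/2$, $\delta=1/4$ and $R=\{0,1\}$ on which
$\E\|Q_{k+1}-Q^*\|_\infty^2\ge c_g\alpha_k^2d^{2\beta}$ for all $k\ge0$. Here
$c_g>0$ depends only on $g$.
\item[(b)] Theorems~\ref{thm:err} and~\ref{thm:sc} hold if $C_g$ is replaced by
$\sum_n\min\{1,dp_n\}/(4^np_n^2)$. This sum is $O_g(1)$ for $g<1/2$, $O(\log d)$
for $g=1/2$, and $O_g(d^{2\beta})$ for $g>1/2$.
\item[(c)] Theorem~\ref{thm:sc} holds unchanged for all $\epsilon$ below a
positive threshold that depends on the instance, $g$ and $\Lambda$.
\end{enumerate}
\end{proposition}

On the instances in (a), $\tilde l$ and $K$ are polylogarithmic in $d$. With the
rescaled linear stepsize, the error after one step therefore grows polynomially
in $d$, and $n^*(\epsilon)$ is at least of order $d^{1+\beta}$ for fixed
$\epsilon$. So neither theorem of \citet{wang23} holds as stated with independent
levels.

\section{Conclusion}

The sample complexity of MLMC DR $Q$-learning follows from a midpoint inequality
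for the KL robust expectation and a recursion for the $\ell_m$ error. The
small-radius assumption serves to keep the worst-case likelihood ratio between
two absolute constants. We have not tried to optimize constants, and the argument
does not improve the factor $(1-\gamma)^{-5}$.

\begin{thebibliography}{99}\small

\bibitem[Beck(2017)]{beck17}
Beck, A. (2017). \emph{First-Order Methods in Optimization}. SIAM.

\bibitem[Blanchet and Glynn(2015)]{blanchet15}
Blanchet, J. and Glynn, P. (2015). Unbiased Monte Carlo for optimization and
functions of expectations via multi-level randomization. In \emph{Winter
Simulation Conference}.

\bibitem[Blanchet et~al.(2019)]{blanchet19}
Blanchet, J., Glynn, P., and Pei, Y. (2019). Unbiased multilevel Monte Carlo:
Stochastic optimization, steady-state simulation, quantiles, and other
applications. arXiv:1904.09929.

\bibitem[Bonnans and Shapiro(2000)]{bonnans00}
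Bonnans, J.~F. and Shapiro, A. (2000). \emph{Perturbation Analysis of
Optimization Problems}. Springer.

\bibitem[Borkar and Soumyanath(1997)]{borkar97}
Borkar, V.~S. and Soumyanath, K. (1997). An analog scheme for fixed point
computation, I: Theory. \emph{IEEE Transactions on Circuits and Systems I},
44(4):351--355.

\bibitem[Chen and Maguluri(2026)]{chen26}
Chen, Z. and Maguluri, S.~T. (2026). Non-asymptotic convergence of stochastic
iterative algorithms: A Lyapunov framework. arXiv:2605.31309.

\bibitem[Chen et~al.(2020)]{chen20}
Chen, Z., Maguluri, S.~T., Shakkottai, S., and Shanmugam, K. (2020).
Finite-sample analysis of contractive stochastic approximation using smooth
convex envelopes. In \emph{NeurIPS}, pages 8223--8234.

\bibitem[Cover and Thomas(2006)]{cover06}
Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory}.
Wiley, second edition.

\bibitem[Hu and Hong(2013)]{hu13}
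Hu, Z. and Hong, L.~J. (2013). Kullback--Leibler divergence constrained
distributionally robust optimization. Optimization Online.

\bibitem[Iyengar(2005)]{iyengar05}
Iyengar, G. (2005). Robust dynamic programming. \emph{Mathematics of Operations
Research}, 30:257--280.

\bibitem[Jiao and Li(2026)]{jiao26}
Jiao, Y. and Li, G. (2026). Provably efficient Q-learning for robust
reinforcement learning. arXiv:2610.35656.

\bibitem[Lee(2024)]{lee24}
Lee, D. (2024). A smooth polynomial Lyapunov certificate for convergence of
Q-learning and its smooth variants. arXiv:2404.14442.

\bibitem[Levy et~al.(2020)]{levy20}
Levy, D., Carmon, Y., Duchi, J.~C., and Sidford, A. (2020). Large-scale methods
for distributionally robust optimization. arXiv:2010.05893.

\bibitem[Liu et~al.(2022)]{liu22}
Liu, Z., Bai, Q., Blanchet, J., Dong, P., Xu, W., Zhou, Z., and Zhou, Z. (2022).
Distributionally robust $Q$-learning. In \emph{ICML}, PMLR 162:13623--13643.

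\bibitem[Mitzenmacher and Upfal(2005)]{mu05}
Mitzenmacher, M. and Upfal, E. (2005). \emph{Probability and Computing}.
Cambridge University Press.

\bibitem[Nilim and El~Ghaoui(2005)]{nilim05}
Nilim, A. and El~Ghaoui, L. (2005). Robust control of Markov decision processes
with uncertain transition matrices. \emph{Operations Research}, 53(5):780--798.

\bibitem[Robinson(1975)]{robinson75}
Robinson, S.~M. (1975). An application of error bounds for convex programming in
a linear space. \emph{SIAM Journal on Control}, 13(2):271--273.

\bibitem[Wang et~al.(2023)]{wang23}
Wang, S., Si, N., Blanchet, J., and Zhou, Z. (2023). A finite sample complexity
bound for distributionally robust $Q$-learning. In \emph{AISTATS}, PMLR
206:3370--3398. arXiv:2302.13203.

\bibitem[Wang et~al.(2024a)]{wang24a}
Wang, S., Si, N., Blanchet, J., and Zhou, Z. (2024a). Sample complexity of
variance-reduced distributionally robust Q-learning. \emph{Journal of Machine
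Learning Research}, 25. arXiv:2305.18420.

\bibitem[Wang et~al.(2024b)]{wang24b}
Wang, Y., Zou, S., and Wang, Y. (2024b). Model-free robust reinforcement learning
with sample complexity analysis. In \emph{UAI}, PMLR 244:3470--3513.

\bibitem[Wang et~al.(2026)]{wang26}
Wang, Y., Deng, Z., Bastian, N.~D., and Zou, S. (2026). Improved sample
complexity of robust reinforcement learning with KL uncertainty sets.
arXiv:2611.33592.

\end{thebibliography}

\appendix

\section{Proof of Theorems \ref{thm:err} and \ref{thm:sc}}\label{app:thm}

We derive the theorems from the propositions and the following standard fact
\citep[cf.][Example 5.11]{beck17}, whose proof is recalled in
Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:lm}
Let $m>2$. For a fixed $x\in\R^d$ and a centered random vector $w$,
\[
\E\|x+w\|_m^2\le\|x\|_m^2+(m-1)\E\|w\|_m^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:err}]
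Take $c'=384c_0$ and $c=3c'$, and put
\[
b=1-\gamma,\qquad H=\rmax/b,\qquad K=c'\Lambda\log d/b^3,\qquad m=8\log d/b>5.
\]
Since $d^{1/m}=e^{b/8}$, we have $\|x\|_\infty\le\|x\|_m\le e^{b/8}\|x\|_\infty$.
In particular, $\|x\|_m^2\le\frac32\|x\|_\infty^2$. By
Proposition~\ref{prop:contr}, $\cT$ contracts in $\ell_m$ by the factor
$\gamma e^{b/8}\le(1-b)(1+b/2)\le1-b/2$.

Let $e_k=Q_k-Q^*$ and $W_k=\widehat\cT_{k+1}(Q_k)-\cT(Q_k)$. Then
\[
e_{k+1}=\bar e_k+\alpha_kW_k,\qquad
\bar e_k=(1-\alpha_k)e_k+\alpha_k\big(\cT(Q_k)-Q^*\big),
\]
and the triangle inequality gives
\[
\|\bar e_k\|_m^2\le(1-b\alpha_k/2)^2\|e_k\|_m^2\le(1-3b\alpha_k/4)\|e_k\|_m^2.
\]
Given $Q_k$, the noise $W_k$ is centered by Proposition~\ref{prop:unb}. So
Lemma~\ref{lem:lm} and Proposition~\ref{prop:var} yield
\begin{equation}\label{eq:step}
\E\big[\|e_{k+1}\|_m^2\,\big|\,Q_k\big]\le
(1-3b\alpha_k/4)\|e_k\|_m^2+\tfrac32c_0\Lambda m\,\alpha_k^2\,\sigma(Q_k)^2.
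\end{equation}
By Proposition~\ref{prop:norm} and $b^2+2\gamma^2\le2$, we have
$\sigma(Q_k)^2\le2(H^2+\gamma^2\|e_k\|_m^2)$. Since $3c_0\Lambda m=Kb^2/16$, the
last term of \eqref{eq:step} is at most
$K(b\alpha_k/4)^2(H^2+\gamma^2\|e_k\|_m^2)$. Both stepsize rules satisfy
$\gamma^2Kb\alpha_k/4\le1$. Hence $\xi_k=\E\|e_k\|_m^2$ obeys
\begin{equation}\label{eq:rec}
\xi_{k+1}\le(1-b\alpha_k/2)\,\xi_k+KH^2(b\alpha_k/4)^2,
\qquad\xi_0\le\tfrac32H^2.
\end{equation}

For a constant stepsize, summing the geometric series gives
\begin{equation}\label{eq:const}
\xi_k\le\tfrac32H^2(1-b\alpha/2)^k+KH^2b\alpha/8.
\end{equation}
For the rescaled linear stepsize, $b\alpha_k/4=1/t$ with $t=k+K\ge2$. Then
\begin{equation}\label{eq:lin}
\xi_k\le\tfrac32KH^2/(k+K)
\end{equation}
by induction, because
$\frac32\cdot\frac{t-2}{t^2}+\frac1{t^2}\le\frac32\cdot\frac{t-1}{t^2}
\le\frac32\cdot\frac1{t+1}$. As $\E\|e_k\|_\infty^2\le\xi_k$, both claims follow.
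\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
The stated constant stepsize is $\alpha=\epsilon^2/(bKH^2)\le1/(bK)$, so
Theorem~\ref{thm:err} allows it. At
$k=\lceil2KH^2\epsilon^{-2}\log(3H^2/\epsilon^2)\rceil$, the right sides of
\eqref{eq:const} and \eqref{eq:lin} are at most $\epsilon^2$. Multiply this $k$
by $|S||A|\,n(g)$.
\end{proof}

\section{Analysis of the Correction $\Delta_n$}\label{app:delta}

We treat rewards and transitions together. Let $(\mu_{s,a},u)$ stand for either
$(\nu_{s,a},\id)$ or $(p_{s,a},v(Q))$. Write $\Delta_{s,a,n}$ for the
corresponding correction, and abbreviate $F(\mu)=F(\mu,u)$.

The KL divergence is jointly convex and satisfies Pinsker's inequality
$\|q-\mu\|_1^2\le2\KL(q\|\mu)$ \citep{cover06}. By the first fact, a mixture of
minimizers in \eqref{eq:F} is feasible for the same mixture of centers, so $F$ is
convex. By the second,
\begin{equation}\label{eq:pinsker}
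0\le G(\mu):=\mu[u]-F(\mu)\le\sqrt{2\delta}\,\|u\|_\infty.
\end{equation}
The next lemma is the main step of the paper. It is proved in
Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:mid}
Suppose that $\delta\le\frac34\mu(y)$ for every $y$ in the support of $\mu$. Let
$\mu_\pm=(1\pm h)\mu$, where $\mu[h]=0$ and $|h|\le\eta\le1/48$. Then
\[
0\le\tfrac12F(\mu_+)+\tfrac12F(\mu_-)-F(\mu)\le400\,\eta^2\,G(\mu).
\]
\end{lemma}

Define the largest relative error at level $n$, capped at one, by
\[
\rho_n=\min\Big\{1,\ \max_{s,a}\ \max_{I\in\{O,E\}}\ \max_{y:\,\mu_{s,a}(y)>0}
\Big|\frac{\mu^I_{s,a,n}(y)}{\mu_{s,a}(y)}-1\Big|\Big\}.
\]
We claim that
\begin{equation}\label{eq:path}
\max_{s,a}|\Delta_{s,a,n}|\le2500\sqrt{2\delta}\,\|u\|_\infty\,\rho_n^2.
\end{equation}
The linear term $\mu[u]$ cancels in $\Delta_{s,a,n}$, so \eqref{eq:pinsker} gives
$|\Delta_{s,a,n}|\le\sqrt{2\delta}\|u\|_\infty$. This proves \eqref{eq:path} when
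$\rho_n>1/50$. Otherwise, let $\mu_\pm$ be the two empirical laws at $(s,a)$ and
let $\mu$ be their midpoint. On its support, \eqref{eq:delta} gives
$\frac34\mu(y)\ge\frac34\cdot\frac{49}{50}\pw\ge\delta$, and
$h=(\mu_+-\mu_-)/(2\mu)$ satisfies $|h|\le\frac{50}{49}\rho_n\le\frac1{49}$. So
\eqref{eq:path} follows from Lemma~\ref{lem:mid} and \eqref{eq:pinsker}.

The Chernoff bound states that a binomial variable $B$ satisfies
$\PP(|B-\E B|\ge t\E B)\le2e^{-t^2\E B/3}$ for $0<t<1$
\citep[Corollary 4.6]{mu05}. Put $M=d\max\{|S|,|R|\}$ and
$U=2^n\pw\rho_n^2/3$. As $\rho_n\le1$, a union bound gives
$\PP(U>\log(4M)+x)\le e^{-x}$ for all $x\ge0$. Hence
$(\E U^2)^{1/2}\le\log(4M)+\sqrt2\le L$. With $c_1=18\cdot2500^2$, we conclude
that
\begin{equation}\label{eq:moment}
\E\rho_n^4\le\frac{9L^2}{\pw^24^n}
\qquad\text{and}\qquad
\E\max_{s,a}\Delta_{s,a,n}^2\le\frac{c_1\delta L^2\|u\|_\infty^2}{\pw^24^n}.
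\end{equation}

\section{Proof of Propositions}\label{app:prop}

\subsection{Proof of Propositions \ref{prop:contr} and \ref{prop:norm}}

The feasible set in \eqref{eq:F} does not depend on $u$, so
$|F(\mu,u)-F(\mu,u')|\le\|u-u'\|_\infty$. Also
$\|v(Q)-v(Q')\|_\infty\le\|Q-Q'\|_\infty$. These give the contraction. Since
$|F(\mu,u)|\le\|u\|_\infty$, the fixed point satisfies
$\|Q^*\|_\infty\le\rmax+\gamma\|Q^*\|_\infty$. \qed

\subsection{Proof of Propositions \ref{prop:unb} and \ref{prop:var}}

Conditioning on the common level $N$ and using \eqref{eq:moment}, we get
\begin{equation}\label{eq:level}
\E\max_{s,a}\Big(\frac{\Delta_{s,a,N}}{p_N}\Big)^2
=\sum_{n\ge0}\frac1{p_n}\E\max_{s,a}\Delta_{s,a,n}^2
\le c_1(\Lambda_0-1)\|u\|_\infty^2.
\end{equation}
In particular, the estimator is integrable.

Fix $(s,a)$, and let $f_n$ be the expected value of $F$ at the empirical law of
$2^n$ samples. Then $\E\Delta_{s,a,n}=f_{n+1}-f_n$. Also $f_0=\E u(X_1)$, because
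a KL ball around a point mass contains only its center. Therefore
\[
\E\widehat F_N(\mu_{s,a},u)=f_0+\sum_{n\ge0}(f_{n+1}-f_n)=\lim_nf_n.
\]
The function $F$ is bounded and convex on the simplex over the support of
$\mu_{s,a}$, so it is continuous at the relative interior point $\mu_{s,a}$. By
the law of large numbers and bounded convergence, the limit is $F(\mu_{s,a})$.
This proves Proposition~\ref{prop:unb}.

Since $|u(X_1)-F(\mu_{s,a})|\le2\|u\|_\infty$, \eqref{eq:level} also gives
\[
\E\max_{s,a}\big(\widehat F_N(\mu_{s,a},u)-F(\mu_{s,a})\big)^2
\le\big(8+2c_1(\Lambda_0-1)\big)\|u\|_\infty^2\le2c_1\Lambda_0\|u\|_\infty^2.
\]
Combining the reward and transition terms proves Proposition~\ref{prop:var} with
$c_0=4c_1$. \qed

\section{Proof of Technical Lemmas}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:mid}}

The lower bound is convexity of $F$. For the upper bound, work on the support of
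$\mu$. Let $q=\ell\mu$ attain $F(\mu)$, and put $z=\ell-1$, so that $\mu[z]=0$.

\emph{Step 1: bound the likelihood ratio.} The function $\phi(x)=x\log x-x+1$ is
convex and nonnegative, with $\phi(1)=\phi'(1)=0$. Since
$\mu[\phi(\ell)]=\KL(q\|\mu)\le\delta$, we have $\phi(\ell)\le3/4$ pointwise.
Both $\phi(1/16)$ and $\phi(3)$ exceed $3/4$, so $1/16<\ell<3$. On this interval
$\phi''\ge1/3$, which gives $z^2\le6\phi(\ell)$. Hence
\begin{equation}\label{eq:chi}
\mu[z^2/\ell]\le96\,\delta.
\end{equation}

\emph{Step 2: split $q$.} The inequalities $\log\ell\le\ell-1$ and
$\phi(\ell)\ge0$ say that $0\le z-\log\ell\le z\log\ell$. So there is a number
$\theta\in[-\eta,\eta]$ with
\begin{equation}\label{eq:theta}
\theta\,\mu[z\log\ell]=\mu[h(z-\log\ell)].
\end{equation}
Define
\[
\ell_\pm=\ell\pm(h+\theta z),\qquad q_\pm=\ell_\pm\,\mu.
\]
We have $\mu[h+\theta z]=0$ and $|h+\theta z|\le3\eta<\ell$. Thus $q_\pm$ are
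probability distributions with midpoint $q$.

For $x,y>0$, we have $x\log(x/y)\le x(x/y-1)=(x-y)+(x-y)^2/y$. Apply this with
$x=\ell_\pm$ and $y=\ell(1\pm h)$, for which $x-y=\pm(\theta-h)z$:
\begin{align*}
\KL(q_\pm\|\mu_\pm)
&=\mu[\ell_\pm\log\ell]+\mu\Big[\ell_\pm\log\frac{\ell_\pm}{\ell(1\pm h)}\Big]\\
&\le\mu[\ell\log\ell]\pm\mu\big[(h+\theta z)\log\ell+(\theta-h)z\big]
+\mu\Big[\frac{(\theta-h)^2z^2}{(1\pm h)\ell}\Big].
\end{align*}
The first term is at most $\delta$. The second vanishes by \eqref{eq:theta} and
$\mu[z]=0$. The third is at most $4\eta^2\cdot\frac{48}{47}\cdot96\delta$ by
\eqref{eq:chi}. Therefore $\KL(q_\pm\|\mu_\pm)\le(1+400\eta^2)\delta$.

\emph{Step 3: restore feasibility.} Put $\lambda=1/(1+400\eta^2)$. By convexity,
\[
\KL\big(\lambda q_\pm+(1-\lambda)\mu_\pm\,\big\|\,\mu_\pm\big)
\le\lambda\KL(q_\pm\|\mu_\pm)\le\delta.
\]
Use these two mixtures in the definition of $F(\mu_\pm)$ and average:
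\[
\tfrac12F(\mu_+)+\tfrac12F(\mu_-)\le\lambda q[u]+(1-\lambda)\mu[u]
=F(\mu)+(1-\lambda)G(\mu).
\]
Since $1-\lambda\le400\eta^2$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:lm}}

The function $\Phi(x)=(\sum_i|x_i|^m)^{2/m}$ is $C^1$, and is $C^2$ away from the
origin. Put $\omega_i(x)=(|x_i|/\|x\|_m)^{m-2}$. For $x\ne0$, the chain rule and
concavity of $t\mapsto t^{2/m}$, followed by H\"older's inequality, give
\begin{equation}\label{eq:hess}
w^\top\nabla^2\Phi(x)w\le2(m-1)\sum_i\omega_i(x)w_i^2\le2(m-1)\|w\|_m^2.
\end{equation}
A line meets the origin at most once, so integrating twice gives
$\Phi(x+w)\le\Phi(x)+\nabla\Phi(x)^\top w+(m-1)\|w\|_m^2$. Now take expectations.
\qed

\medskip
This completes the proof of Theorems~\ref{thm:err} and~\ref{thm:sc}.

\section{Proof of Proposition \ref{prop:indep}}\label{app:indep}

\subsection{Part (a)}

Take one state, $d$ actions, and rewards uniform on $\{0,1\}$. The transition
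estimate is exact. So $W(Q)=W$ does not depend on $Q$, and its coordinates are
i.i.d., each within $1$ of its own $\Delta_N/p_N$.

Let $f(x)=F(\mathrm{Bernoulli}(x),\id)$, and let $\kl(q,x)$ be the binary KL
divergence. As $\delta<\log2$, for $x$ near $1/2$ the value $q=f(x)$ is the root
of $\kl(q,x)=\delta$ in $(0,x)$. There $\partial_q\kl<0$, so $f$ is smooth.
Differentiating twice gives
\[
-\partial_q\kl\cdot f''=q\Big(\frac{f'}q-\frac1x\Big)^2
+(1-q)\Big(\frac{f'}{1-q}-\frac1{1-x}\Big)^2>0,
\]
since the two squares vanish together only if $q=x$. Thus, when the odd and even
sample means are near $1/2$, $|\Delta_n|$ is at least a constant times their
squared difference. By the central limit theorem, there is $\kappa>0$ with
$\PP(|\Delta_n|\ge\kappa2^{-n})\ge\kappa$ for all large $n$.

Let $n$ be the largest integer with $dp_n\ge1$. Then $2^{-n}/p_n$ is of order
$d^\beta$. With probability at least $1-(1-\kappa p_n)^d\ge1-e^{-\kappa}$, some
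action draws level $n$ and has $|\Delta_n|\ge\kappa2^{-n}$. So
$\E\|W\|_\infty^2\ge4c_gd^{2\beta}$ for some $c_g>0$ and all large $d$. Finally,
$\alpha_kW_k=e_{k+1}-\E[e_{k+1}\mid Q_k]$, so Jensen's inequality gives
$\alpha_k^2\E\|W\|_\infty^2\le4\E\|e_{k+1}\|_\infty^2$. \qed

\subsection{Part (b)}

The common level was used only in \eqref{eq:level}. Some pair draws level $n$
with probability at most $\min\{1,dp_n\}$, independently of the samples. Hence
\[
\E\max_{s,a}\Big(\frac{\Delta_{s,a,N_{s,a}}}{p_{N_{s,a}}}\Big)^2
\le\sum_{n\ge0}\frac{\min\{1,dp_n\}}{p_n^2}\,\E\max_{s,a}\Delta_{s,a,n}^2,
\]
and the rest of the proof is unchanged. The terms $\min\{1,dp_n\}/(4^np_n^2)$
have ratio $1/(4(1-g)^2)$ while $dp_n\ge1$, and ratio $1/(4(1-g))<1$ afterwards.
This gives the stated orders. \qed

\subsection{Part (c)}

We use the notation of Appendix~\ref{app:thm}, and show that for small stepsizes
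only the variance of each coordinate matters. The instance is fixed. The symbol
$o(\cdot)$ refers to $\alpha_k\to0$ and is uniform in $Q_k$.

Each coordinate of the noise has the same law as with common levels, so it is
centered with variance at most $c_0\Lambda\sigma(Q)^2$. By \eqref{eq:path} and
\eqref{eq:moment}, we also have $\|W(Q)\|_m\le\sigma(Q)Z$ for a square-integrable
$Z$ that does not depend on $Q$.

To stay away from the origin, append the coordinate $\tau_k=\alpha_k^{3/4}$. Put
$y_k=(e_k,\tau_k)$ and $\bar y_k=(\bar e_k,\tau_k)$. The $\ell_m$ contraction
gives
\[
(1-2\alpha_k)\|y_k\|_m\le\|\bar y_k\|_m
\le(1-b\alpha_k/2)\|y_k\|_m+\alpha_k\tau_k.
\]
Square the upper bound and use $2\tau_k\|y_k\|_m\le b\|y_k\|_m^2/8+8\tau_k^2/b$.
Combine the lower bound with $\sigma(Q_k)\le H+\|y_k\|_m$ and
$\|y_k\|_m\ge\tau_k$. For small $\alpha_k$, we obtain
\[
\|\bar y_k\|_m^2\le(1-3b\alpha_k/4)\|y_k\|_m^2+o(\alpha_k^2),
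\qquad\alpha_k\sigma(Q_k)/\|\bar y_k\|_m=o(1).
\]

The weights in \eqref{eq:hess} satisfy $0\le\omega_i\le1$,
$\sum_{i\le d}\omega_i\le d^{2/m}\le e^{1/4}$, and
$|\omega_i(y+w)-\omega_i(y)|\le2m\|w\|_m/\|y\|_m$. So, for $t\in[0,1]$,
\[
\E\Big[\sum_{i\le d}\omega_i\big(\bar y_k+t\alpha_k(W_k,0)\big)W_{k,i}^2
\,\Big|\,Q_k\Big]
\le\sigma(Q_k)^2\Big(e^{1/4}c_0\Lambda+d\,\E\big[Z^2\min\{1,o(1)Z\}\big]\Big).
\]
By dominated convergence, this is at most $\frac32c_0\Lambda\sigma(Q_k)^2$ for
small $\alpha_k$. Taylor's formula and $\tau_{k+1}\le\tau_k$ now give
\eqref{eq:step} with $y$ in place of $e$, up to an additive $o(\alpha_k^2)$.
Hence, for small $\alpha_k$, the finite quantities $\zeta_k=\E\|y_k\|_m^2$ satisfy
\[
\zeta_{k+1}\le(1-b\alpha_k/2)\zeta_k+2KH^2(b\alpha_k/4)^2.
\]

For the constant stepsize and small $\epsilon$, we have $\zeta_0\le\frac32H^2$,
so $\zeta_k\le\frac32H^2(1-b\alpha/2)^k+\epsilon^2/4$. For the rescaled linear
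stepsize and large $t=k+K$, the recursion gives
$t(t-1)\zeta_{k+1}\le(t-1)(t-2)\zeta_k+2KH^2$, so $\limsup_kk\zeta_k\le2KH^2$. In
both cases, once $\epsilon$ is small enough, $\zeta_k\le\epsilon^2$ at the value
of $k$ chosen in the proof of Theorem~\ref{thm:sc}. \qed

\end{document}
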